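\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Designs for Poisson Count Data\\ in Blocks of Any Given Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Poisson-Gamma model every statistical unit provides a block of $m$ counts. The known analytic $D$-optimal designs for multiple regression divide these $m$ observations in arbitrary real proportions and cannot be carried out in small blocks. We solve the $D$- and $D_s$-optimal design problems without this relaxation, for every $m\geq2$ and every number of covariates, on rectangular regions which are not too narrow. Up to permutations of the standardized covariates, an optimal design uses at most two blocks. They have $n$ and $n+1$ observations at a vertex of the region and spread the others as evenly as possible over the adjacent edges. Only $n$ and at most five real numbers remain to be computed. For the conditional analysis of pairs and other incomplete blocks the solution is explicit. In the Poisson-Gamma model the designs remain optimal among all sequential designs.
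\end{abstract}

\section{Introduction}

Counts are often collected in small groups, such as the two eyes of a patient, the animals of a litter or the few test items given to one person. Observations in the same group share a block effect, and the size $m$ of the group is dictated by the experiment. A design then has to specify which settings of the covariates are used and which of them are put together in a block.

For multiple Poisson regression without blocks Russell et al.\ (2009) found the $D$-optimal design. It is supported on a vertex of the design region and one point on each adjacent edge. D.~Schmidt and Schwabe (2017) extended this structure to other intensity functions. M.~Schmidt and Schwabe (2018), whose paper is our starting point, derived the Fisher information under Gamma distributed block effects and obtained $D$- and $D_s$-optimal designs of the same shape. M.~Schmidt (2023) treated maximin criteria in this model, and Niaparast (2009) used quasi-likelihood for a normal random intercept. In these results on random effects the design within a block is an arbitrary probability measure. All units can then be given the same design (cf.\ Schmelter, 2007), and the question of grouping disappears. With $k$ covariates, however, that design has $k+1$ support points, so it cannot even be rounded to a block of size $m\leq k$.

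For blocks which really consist of $m$ observations, analytic results are available mainly in linear models. Cheng (1995) combined optimal regression designs with balanced block designs, and Atkins and Cheng (1999) and Huang and Cheng (2016) dealt with quadratic regression in one covariate, the latter for $m=2$. Wang et al.\ (2019) gave structural results and an algorithm for nonlinear regression with random block effects. For count data, Woods and van de Ven (2011), Waite and Woods (2015) and Bush and Ruggiero (2016) searched numerically for designs with given block size. We know of no analytic solution for multiple Poisson regression with given $m\geq2$, and we provide one here. Its combinatorial form resembles that of the designs of Majumdar and Notz (1983) for comparing treatments with a control in a linear model. In our problem the settings are continuous as well, and their optimal positions depend on the grouping.

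Section \ref{sec:model} describes the model and Section \ref{sec:design} the design problem. Section \ref{sec:opt} contains the main theorem and the explicit solution for incomplete blocks. Sequential designs and other distributions of the block effect are considered in Section \ref{sec:seq}. All designs are locally optimal, that is, optimal for given parameter values. The longer proofs are collected in the appendix.

\section{The model and its canonical form}\label{sec:model}

Each unit is observed at $m\geq2$ settings $x_1,\ldots,x_m$ in a rectangular region $\mathscr{X}\subset\R^k$. It has a block effect $\Theta$, which is Gamma distributed with known shape $a$ and rate $b$. Given $\Theta$, the counts $Y_1,\ldots,Y_m$ are independent and Poisson distributed with means $\Theta\lambda_j$, where
\[
\lambda_j=\exp\bigl(f(x_j)^T\beta\bigr),\qquad f(x)=(1,x^T)^T,\qquad \beta=(\beta_0,\ldots,\beta_k)^T .
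\]
Different units are independent. We identify the block of settings with the counting measure $\xi=\sum_j\delta_{x_j}$ and write $f_j=f(x_j)$ and $t=\sum_j\lambda_j$. By Theorem 2.2 of M.~Schmidt and Schwabe (2018) the Fisher information of one unit is $(a/b)\,I(\xi)$, where
\begin{equation}\label{eq:info}
I(\xi)=\sum_{j=1}^m\lambda_jf_jf_j^T-\frac{1}{b+t}\Bigl(\sum_{j=1}^m\lambda_jf_j\Bigr)\Bigl(\sum_{j=1}^m\lambda_jf_j\Bigr)^T .
\end{equation}

We also admit $b=0$ in \eqref{eq:info}. This corresponds to eliminating the block effects by conditioning on the block totals. The counts are then multinomial with probabilities $\lambda_j/t$, and the expected conditional information is $E(\Theta)\,I(\xi)$ with $b=0$, for any distribution of $\Theta$ with finite mean. In this case the first row and column of $I(\xi)$ vanish.

Let $\beta_i\neq0$ for $i=1,\ldots,k$, and let $d$ be the vertex of $\mathscr{X}$ at which $f(x)^T\beta$ is largest. We replace the $i$-th covariate $x^{(i)}$ by $\beta_i(d_i-x^{(i)})$ and $b$ by $b\exp(-f(d)^T\beta)$. This changes the determinants considered below only by constant factors and leads to the \emph{canonical form}
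\[
\lambda(x)=\exp\bigl(-x^{(1)}-\ldots-x^{(k)}\bigr),\qquad \mathscr{X}=[0,L_1]\times\ldots\times[0,L_k].
\]
Here $L_i$ is $|\beta_i|$ times the original length of the $i$-th side. The vertex $d$ becomes the origin, and the adjacent edges lie on the coordinate axes. We first work on the whole orthant $[0,\infty)^k$.

\section{Designs and optimality criteria}\label{sec:design}

A design
\[
\zeta=\begin{Bmatrix}\xi_1&\ldots&\xi_J\\ w_1&\ldots&w_J\end{Bmatrix}
\]
gives the block $\xi_j$ to a proportion $w_j$ of the units. As in Cheng (1995) and Waite and Woods (2015), the proportions are arbitrary, while every block consists of exactly $m$ settings. The information matrix is $M=M(\zeta)=\sum_jw_jI(\xi_j)$. We partition it according to the intercept (index $0$) and the slopes (index $x$). The information matrix for the slopes is
\[
S=M_{xx}-M_{00}\,\bar x\bar x^T,\qquad \bar x=M_{x0}/M_{00},
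\]
where $\bar x=0$ if $b=0$. A design is $D$-optimal if it maximizes $\det M$, and $D_s$-optimal if it maximizes $\det S$. The former criterion requires $b>0$.

The functions $\log\det M$ and $\log\det S$ are concave in $M$, with gradients
\begin{equation}\label{eq:grad}
A=M^{-1}\qquad\text{and}\qquad A=(-\bar x,\mathrm{Id}_k)^TS^{-1}(-\bar x,\mathrm{Id}_k),
\end{equation}
respectively. The two gradients differ only in the entry $A_{00}$. We use the equivalence theorem for concave differentiable criteria in the following form (cf.\ Silvey, 1980, Chapter 3).

\begin{Theorem}[Equivalence theorem]\label{thm:equiv}
Let $\zeta^*$ have a positive criterion value and let $A$ be the gradient \eqref{eq:grad} at $M(\zeta^*)$. Then $\zeta^*$ is optimal if and only if $\tr(AI(\xi))\leq\tr(AM(\zeta^*))$ for all blocks $\xi$. In that case every optimal design is supported on blocks for which equality holds.
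\end{Theorem}

The condition involves the global maxima of a function of $mk$ variables which is not concave. Our main task is to find all of them.

\section{$D$- and $D_s$-optimal designs}\label{sec:opt}

\begin{Definition}
A block is \emph{balanced of type $n$} if it has the following form, where $m-n=lk+h$ with integers $l\geq0$ and $0\leq h<k$. Exactly $n$ settings are at the origin. Each of $h$ axes carries $l+1$ settings at a common distance $z^+$ from the origin, and each of the other $k-h$ axes carries $l$ settings at a common distance $z^-$.
\end{Definition}

For a balanced block $\xi$ let $[\xi]$ be the design with equal weights on the $\binom kh$ blocks obtained by permuting the axes. Let $z_0=1.5936\ldots$ be the positive solution of $z=2(1-e^{-z})$.

\begin{Theorem}\label{thm:main}
Let $m\geq2$ and $k\geq1$. Consider $D$-optimality with $b>0$ or $D_s$-optimality with $b\geq0$ on the orthant. There are an integer $n\in\{0,\ldots,m-1\}$, balanced blocks $\xi_n$ and $\xi_{n+1}$ of types $n$ and $n+1$, and a weight $w\in[0,1]$ with the following properties.
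\begin{enumerate}
\item[(i)] The design $\zeta^*=(1-w)\,[\xi_n]+w\,[\xi_{n+1}]$ is optimal.
\item[(ii)] Every block in the support of any optimal design arises from $\xi_n$ or $\xi_{n+1}$ by a permutation of the axes.
\item[(iii)] All distances $z^-$ and $z^+$ lie in $[z_0,5)$, and $z^-<z^+$ whenever both occur in a block.
\end{enumerate}
Hence (i) and (ii) also hold on every rectangular region which contains the settings of $\zeta^*$, in particular whenever $\min_iL_i\geq5$.
\end{Theorem}

Thus, however large $m$ and $k$ are, the optimal design is described by $n$, one weight and at most four distances. For one covariate, and also for $m\leq k$, there are at most two distances.

These numbers are found by maximizing an elementary function. For a block with $n_0$ settings at the origin and $n_i$ settings at distance $z_i$ on the $i$-th axis put
\[
t=n_0+\sum_in_ie^{-z_i},\qquad v_i=n_iz_ie^{-z_i},\qquad v_\bullet=\sum_iv_i,\qquad q=\sum_in_iz_i^2e^{-z_i}.
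\]
Let $m_{00}$, $m_{01}$, $m_{11}$ and $m_{22}$ be the averages over $\xi_n$ and $\xi_{n+1}$, with weights $1-w$ and $w$, of
\[
\frac{bt}{b+t},\qquad \frac{bv_\bullet}{b+t},\qquad q-\frac{v_\bullet^2}{b+t}\qquad\text{and}\qquad q-\frac{k\sum_iv_i^2-v_\bullet^2}{(k-1)(b+t)} .
\]
Splitting $\R^k$ into the multiples of $\one=(1,\ldots,1)^T$ and the contrasts gives
\begin{equation}\label{eq:crit}
\det S=k^{-k}\Bigl(m_{11}-\frac{m_{01}^2}{m_{00}}\Bigr)m_{22}^{k-1},\qquad \det M=m_{00}\det S .
\end{equation}
The fraction is omitted for $b=0$ and the factor $m_{22}^{k-1}$ for $k=1$.

It is not necessary to use all permutations of the axes.

\begin{Corollary}
In Theorem \ref{thm:main} each $[\xi]$ with $h\geq2$ may be replaced by the design in which the set of axes with $l+1$ settings runs through the blocks of any balanced incomplete block design with $k$ treatments and block size $h$.
\end{Corollary}
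\begin{proof}
Permuting the axes does not change $t$. Apart from $t$, each entry of \eqref{eq:info} involves at most two axes. Hence the information matrix remains the same.
\end{proof}

In blocks of size $m\leq k$ no single block allows estimation of all slopes. For the conditional analysis of such blocks we obtain the optimal design explicitly.

\begin{Theorem}\label{thm:incomplete}
Let $b=0$ and $2\leq m\leq k$. The function
\[
\gamma(z)=\frac{4\,(e^z+m-1)}{e^2z^2}-1-(m-2)\,e^{-z},\qquad z>0,
\]
has a unique minimizer $z^*$. Let $\gamma^*=\gamma(z^*)$. Let $\xi_0$ consist of $m$ settings at distance $2$ on different axes, and let $\xi_1$ consist of the origin and $m-1$ settings at distance $z^*$ on different axes. Then $(1-w^*)[\xi_0]+w^*[\xi_1]$ is $D_s$-optimal, where
\[
w^*=\frac{1+\gamma^*+(m-2)\,e^{-z^*}}{1+k\gamma^*}\in(0,1).
\]
The optimal value is $\det S=\bigl(4(m-1)/(e^2k)\bigr)^k/(1+k\gamma^*)$.
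\end{Theorem}

The distance $z^*$ does not depend on the number of covariates.

\begin{Example}
For pairs and two covariates the $D_s$-optimal design with $b=0$ is
\[
\begin{Bmatrix}
\{(0,0),(2.218,0)\}&\{(0,0),(0,2.218)\}&\{(2,0),(0,2)\}\\
0.451&0.451&0.098
\end{Bmatrix}.
\]
It uses five different settings and has $(\det S)^{1/2}=0.243$. The $D_s$-optimal design of M.~Schmidt and Schwabe (2018) uses three settings and would give $0.361$ if it could be carried out in a pair. Only $67\%$ of this value is attainable, so a sample size calculation based on it would be too optimistic.

Table \ref{tab:inc} lists further cases. It also shows the natural competitor, a balanced incomplete block design (BIBD) on the $k+1$ support points of Russell et al.\ (2009). The competitor has the form of Theorem \ref{thm:incomplete} with $z^*$ replaced by $2$ and $w^*$ by $m/(k+1)$. It uses the vertex much too rarely, but its $D_s$-efficiency, the ratio of the values of $(\det S)^{1/k}$, turns out to be fairly high.
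\end{Example}

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
& & \multicolumn{2}{c}{Optimal design} & \multicolumn{2}{c}{BIBD}\\
\cmidrule(lr){3-4}\cmidrule(lr){5-6}
$m$&$k$&$z^*$&$w^*$&$m/(k+1)$&Efficiency\\
\midrule
2&2&2.218&0.902&0.667&0.956\\
2&5&2.218&0.698&0.333&0.947\\
2&10&2.218&0.507&0.182&0.957\\
3&3&2.201&0.902&0.750&0.983\\
3&10&2.201&0.555&0.273&0.975\\
\bottomrule
\end{tabular}
\caption{$D_s$-optimal incomplete block designs for $b=0$}
\label{tab:inc}
\end{table}

\section{Sequential designs and other block effects}\label{sec:seq}

In this section the design region is bounded, $b>0$, and we use the original parametrization. The first counts of a unit carry information on its block effect, so one might hope to gain by adapting the later settings to them. In terms of Fisher information nothing is gained.

\begin{Theorem}
Let each of $N$ units be observed $m$ times. Let every setting be chosen from all earlier settings and responses by a possibly randomized rule which does not involve the unknown $\beta$. Then the Fisher information of the experiment equals $N(a/b)M(\zeta)$ for some design $\zeta$. Hence no such rule has a larger criterion value per unit than the optimal design of Theorem \ref{thm:main}.
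\end{Theorem}
\begin{proof}
Let $\xi_i$, $t_i$ and $Y_{i\bullet}$ be the realized block, total intensity and total count of unit $i$. The rule contributes a factor to the likelihood which is free of $\beta$ and of the block effects. As for a fixed design, the negative Hessian of the log-likelihood is therefore
\[
\sum_{i=1}^N\frac{a+Y_{i\bullet}}{b+t_i}\,I(\xi_i)=\sum_{i=1}^NE(\Theta_i\mid\text{data})\,I(\xi_i).
\]
Its expectation is $\sum_iE\bigl(\Theta_iI(\xi_i)\bigr)=N(a/b)\int I\dd\zeta$, where $\zeta$ is the probability measure $B\mapsto\frac{b}{aN}\sum_iE\bigl(\Theta_i1_B(\xi_i)\bigr)$. By Carath\'eodory's theorem $\zeta$ can be replaced by a design with finite support.
\end{proof}

\begin{Remark}
Let $\Theta$ have any distribution with mean $a/b$ and variance $a/b^2$, for example a lognormal one. With $\lambda=(\lambda_1,\ldots,\lambda_m)^T$ the counts of a unit have mean $\mu=(a/b)\lambda$ and covariance matrix $V=(a/b)\bigl(\Diag(\lambda)+\lambda\lambda^T/b\bigr)$. Inverting $V$ shows that the quasi-information $(\partial\mu/\partial\beta)^TV^{-1}(\partial\mu/\partial\beta)$ equals $(a/b)I(\xi)$ (cf.\ Niaparast, 2009). So Theorem \ref{thm:main} also solves the quasi-likelihood design problem with given block size for a normal random intercept. By the Cram\'er--Rao inequality the quasi-information is a lower bound for the Fisher information, and the Gamma distribution attains it. The designs therefore maximize the smallest criterion value over all block effect distributions with these two moments.
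\end{Remark}

\section{Discussion}

When the block size is respected, it is in general no longer optimal to treat all units alike, and the optimal design need not have minimal support. Nevertheless a simple structure remains. There are at most two kinds of blocks, their numbers of observations at the vertex differ by one, and the edges are used as evenly as possible. An edge with an extra observation has its settings further from the vertex.

Outside the range of Theorem \ref{thm:incomplete} we have no closed formula for $n$, the weight and the distances, which have to be computed from \eqref{eq:crit}. Regions which are too narrow to contain the optimal settings are not covered. It would also be of interest to include the estimation of the variance of the block effects, and to find out whether two kinds of blocks suffice for the exact likelihood under a normal random intercept.

\appendix
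\section{Appendix}

We work in the canonical form. Let $e_0,\ldots,e_k$ be the standard basis of $\R^{k+1}$ and identify $\R^k$ with the span of $e_1,\ldots,e_k$, so that $f(x)=e_0+x$. Let $\langle\cdot,\cdot\rangle$ be a positive semidefinite symmetric bilinear form on $\R^{k+1}$ which is positive definite on $\R^k$. Let $\|\cdot\|$ be its seminorm and put $r=-be_0$. For a finite signed measure $\eta$ on the orthant let
\[
t(\eta)=\int\lambda\dd\eta,\qquad v(\eta)=\int\lambda(x)\,x\dd\eta,\qquad q(\eta)=\int\lambda(x)\|x\|^2\dd\eta,
\]
and $Q(\eta)=t(\eta)q(\eta)-\|v(\eta)\|^2$. Note that $Q(\delta_{x'}-\delta_x)=-\lambda(x)\lambda(x')\|x-x'\|^2$. For a positive measure $\xi$ define
\[
C=b+t(\xi),\qquad c=\frac{r+v(\xi)}{C},\qquad \psi(\xi)=q(\xi)-C\|c\|^2,\qquad g(x)=\lambda(x)\|x-c\|^2 .
\]
If $A$ is the matrix of the form and $\xi$ is a block, then $\tr(AI(\xi))=\psi(\xi)+b\|e_0\|^2$. Primes refer to a second measure $\xi'$. With $\eta=\xi'-\xi$, expanding the squares gives
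\begin{align}
\psi(\xi')-\psi(\xi)&=\int g\dd\eta-C'\|c'-c\|^2,\label{eq:E1}\\
C'\bigl(\psi(\xi')-\psi(\xi)\bigr)&=C\int g\dd\eta+Q(\eta).\label{eq:E2}
\end{align}
By \eqref{eq:E1}, $\psi$ is concave as a function of the measure, with gradient $g$. A block is called \emph{maximal} if it maximizes $\psi$ among all blocks of size $m$. The maximum is denoted by $\psi^*$.

We compactify the orthant by a point $\infty$, at which $\lambda$, $\lambda x$ and $\lambda\|x\|^2$ vanish. Then $I$ and $\psi$ extend continuously. For $b=0$ both are zero when all mass is at $\infty$. The convexity argument in the next lemma is the one which D.~Schmidt and Schwabe (2017) used for independent observations.

\begin{Lemma}\label{lem:axes}
Maximal blocks exist. Their settings are finite and lie on the axes.
\end{Lemma}
\begin{proof}
Existence follows by compactness. A maximal block has $C>0$, because $\psi^*>0$ if $b=0$. Replacing a setting $\infty$ by a finite $x$ with $g(x)>0$ would increase $\psi$, by \eqref{eq:E2} and $Q(\delta_x)=0$. So all settings are finite, and $\lambda_j<C$ since $m\geq2$. On a simplex where $\lambda$ is constant, $\psi$ is a quadratic function of $x_j$ with leading term $\lambda_j(1-\lambda_j/C)\|x_j\|^2$. It is strictly convex and hence maximal only at vertices.
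\end{proof}

We call the form \emph{admissible} if there are $\tau\in[0,1)$, $\ell\geq0$ and $\rho\geq0$ such that, with $\sigma=1-\tau$,
\begin{gather}
\|e_i\|=1,\qquad\langle e_i,e_j\rangle=\tau,\qquad\langle r,e_i\rangle=\ell\qquad(i,j\geq1,\ i\neq j),\label{eq:adm1}\\
\|\alpha r+x\|^2\geq\sigma\sum_{i=1}^k\bigl(x^{(i)}+\alpha\rho\bigr)^2\qquad(\alpha\in\R,\ x\in\R^k).\label{eq:adm2}
\end{gather}
For $k=1$ we put $\tau=1$ and $\sigma=0$ instead. In Lemmas \ref{lem:one}--\ref{lem:types} the form is assumed to be admissible. Then $\psi$ is invariant under permutations of the axes.

For a measure on the axes let $n_0$ be the mass at the origin and $n_i$ the remaining mass on axis $i$. Let $v_i$ be the coordinates of $v(\xi)$ and $v_\bullet$ their sum. Then
\begin{equation}\label{eq:p}
p_i:=\langle c,e_i\rangle=\frac{\sigma v_i+\tau v_\bullet+\ell}{C}\geq\frac{v_i}{C}.
\end{equation}
For a point $ze_i$ with $z>0$ we write
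\[
\lambda=e^{-z},\qquad u=ze^{-z},\qquad \pi=\lambda/C,\qquad s=z-1,\qquad y=z-p_i,\qquad \Delta=y-1 .
\]
Along the axis we have
\begin{equation}\label{eq:deriv}
-e^{z}\,\frac{\mathrm d}{\mathrm dz}\,g(ze_i)=\|c-se_i\|^2-1=s^2-2p_is+\|c\|^2-1 .
\end{equation}
If this derivative vanishes at $z$, then $\|ze_i-c\|^2=2y$, and therefore
\begin{gather}
\|c-se_i\|=1,\qquad 0\leq y\leq2,\qquad \|c\|^2-1=s(2p_i-s)=s(s-2\Delta),\label{eq:stat}\\
g\bigl((z+h)e_i\bigr)-g(ze_i)=e^{-z-h}\bigl(h^2-2y(e^h-1-h)\bigr).\label{eq:shift}
\end{gather}
In particular $g(0)-g(ze_i)=z^2\bigl(1-y/H(z)\bigr)$, where
\[
H(z)=\frac{z^2}{2(z-1+e^{-z})},\qquad H(0)=1 .
\]
For $z\geq z_0$ we also need
\[
H_2(z)=\frac{zH(z)}{2z-H(z)}=\frac{z^2}{3z-4+4e^{-z}} .
\]
We note that $e^{-z_0}=0.2031\ldots$ and $u_0:=z_0e^{-z_0}=0.3238\ldots$, and that $u$ is decreasing on $[z_0,\infty)$.

\begin{Lemma}\label{lem:H}
The function $H$ is increasing and convex. For $z>0$ it satisfies $H(z)>(z+1)/2$, and $H(z)\leq z$ holds if and only if $z\geq z_0$. For $z\geq z_0$ the following statements hold.
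\begin{enumerate}
\item[(i)] $H(z)\geq z_0+0.4\,(z-z_0)$ and $H(z)\geq0.434\,z+0.89\geq5z/(z+4)$.
\item[(ii)] $H_2(z)>1$ and $H_2(z)\geq1.9-0.405/(z-1)$.
\item[(iii)] If $H(z-z_0)\leq2$, then $H(z-z_0)\leq1+0.392\,(z-z_0)<H_2(z)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
We have $1/(2H(z))=\int_0^1(1-\omega)e^{-\omega z}\dd\omega$, so $H$ increases. Convexity is equivalent to $E(\Omega^2)\leq2E(\Omega)^2$, where $\Omega$ has a density proportional to the integrand. This density is log-concave, so $P(\Omega>\omega+\omega')\leq P(\Omega>\omega)P(\Omega>\omega')$. Integration over $\omega,\omega'\geq0$ gives the inequality. The next two assertions reduce to $(1+z)e^{-z}<1$ and to $z\geq2(1-e^{-z})$.

(i) Use the tangents at $z_0$ and at $2.5$. Here $H(z_0)=z_0$, $H'(z_0)=2-z_0$, $H(2.5)=1.97524\ldots$ and $H'(2.5)=0.43417\ldots$. The last inequality is a quadratic one with negative discriminant.

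(ii) The first claim is equivalent to $H(z)>2z/(z+1)$, which follows from $H(z)>(z+1)/2$. The second is equivalent to $H(z)(z^2+0.9z-2.305)\geq3.8z^2-4.61z$. By (i) it suffices that
\[
0.434\,z^3-2.5194\,z^2+4.41063\,z-2.05145\geq0 .
\]
The minimum of this cubic on $[z_0,\infty)$ is attained at $z=2.532\ldots$ and exceeds $0.009$.

(iii) Since $H(2.56)=2.0013\ldots$, we have $z-z_0<2.56$, and the first inequality follows by convexity. For the second it suffices that $z^2-(0.392z+0.376)(3z-4+4e^{-z})$ is positive on $[1.59,4.16]$. Its second derivative $-0.352-4(0.392z-0.408)e^{-z}$ is negative there, and its values at the endpoints exceed $0.9$ and $0.1$.
\end{proof}

\begin{Lemma}\label{lem:one}
Every setting $ze_i\neq0$ of a maximal block satisfies \eqref{eq:stat}, \eqref{eq:shift} and
\begin{equation}\label{eq:one}
(1-\pi)H(z)\leq y\leq(1-\pi)z .
\end{equation}
In particular $z\geq z_0$. If $C\geq2$, then $\Delta\geq\max(0.43,z/4)$ and $\|c\|<1$.
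\end{Lemma}
\begin{proof}
Moving the setting to $(z+h)e_i$ cannot increase $\psi$. By \eqref{eq:E2} this means
\begin{equation}\label{eq:move}
C\bigl(g((z+h)e_i)-g(ze_i)\bigr)\leq e^{-2z-h}h^2\qquad(h\geq-z).
\end{equation}
So the derivative \eqref{eq:deriv} vanishes. The choice $h=-z$ gives the lower bound in \eqref{eq:one}, and \eqref{eq:p} gives the upper bound. As $\pi<1$, we obtain $H(z)\leq z$.

Let $C\geq2$. Then $\pi H(z)\leq u_0/2$, so $\Delta\geq0.43+0.4(z-z_0)\geq z/4$ by Lemma \ref{lem:H}(i). Moreover $g(ze_i)\leq\lambda(z^2+\|c\|^2)$, so \eqref{eq:move} with $h=-z$ yields $\|c\|^2\leq1.5\,z^2/(e^z-1)$. The right-hand side is largest at $z_0$, where it is less than $0.98$.
\end{proof}

For two non-zero settings $z_1e_1$ and $z_2e_2$ of a maximal block, \eqref{eq:p} and \eqref{eq:stat} give
\begin{equation}\label{eq:two}
\frac{\sigma(v_2-v_1)}{C}=p_2-p_1=\frac{z_2-z_1}{2}\Bigl(1-\frac{\|c\|^2-1}{s_1s_2}\Bigr)=(z_2-z_1)\,\frac{\Delta_1+\Delta_2}{s_1+s_2}.
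\end{equation}

The main idea of the proof is to relax the positions on the axes while the numbers $n_i$ remain integers. A \emph{relaxed block} is a positive measure of mass $m$ on the origin and the rays $[z_0,\infty]\,e_i$ for which $n_0,\ldots,n_k$ are integers, with one restriction: if $n_0=0$ and $n_i=1$, the measure on ray $i$ has to be a point mass. All other rays are called \emph{free}. By Lemmas \ref{lem:axes} and \ref{lem:one} every maximal block is a relaxed block. The next lemma shows that the relaxation gains nothing, which makes the concavity of $\psi$ available.

\begin{Lemma}\label{lem:relax}
Every relaxed block satisfies $\psi\leq\psi^*$, with equality only for maximal blocks. In a maximal block the non-zero settings on axis $i$ have a common distance $z_i$, and $y\geq H_2(z_i)$ if $n_i\geq2$. Furthermore $|n_i-n_j|\leq1$ for all $i,j\geq1$.
\end{Lemma}
\begin{proof}
By weak compactness $\psi$ has a maximizer among the relaxed blocks. Let $\xi$ be any such maximizer, let $i$ be a free ray with $n_i\geq1$, and let $n_i\mu$ be the part of $\xi$ on it. The probability measure $\mu$ is concentrated on the maxima of the gradient $g$ on this ray. By \eqref{eq:deriv}, $g$ has at most one interior local maximum there, and $g(\infty)=0$. So either $\mu$ is a point mass, or it has exactly two atoms, at $z_0$ and at some finite $z>z_0$.

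Assume the latter. Equality of $g$ at both atoms and \eqref{eq:shift} give $y=H(z-z_0)$. By \eqref{eq:stat} and Lemma \ref{lem:H}(iii) we get $y<H_2(z)$ and $p_i=z-y\geq z_0-1$. Let $\bar\lambda=t(\mu)$, $\bar u=\|v(\mu)\|$ and $\bar q=q(\mu)$. Then
\[
Cp_i\geq2\bar u .
\]
For $n_i\geq2$ this follows from \eqref{eq:p}. Otherwise $n_0\geq1$ and $C\geq1+\bar\lambda$, and it follows because $2\omega/(e^\omega+1)<0.55<z_0-1$ for $\omega\geq z_0$.

Now $\xi+\delta_0-\mu$ is a relaxed block, and $Q(\delta_0-\mu)=-(1-\bar\lambda)\bar q-\bar u^2\geq-\bar q$ by the Cauchy--Schwarz inequality. Hence \eqref{eq:E2} implies
\[
Cz^2\bigl(1-y/H(z)\bigr)\leq\bar q\leq z\bar u\leq\tfrac12\,Cz(z-y).
\]
This is equivalent to $y\geq H_2(z)$, a contradiction. So $\xi$ is an ordinary block with one distance per axis, and it is maximal. In particular every maximal block is a maximizer among the relaxed blocks. If $n_i\geq2$, the last display also applies to the point mass $\mu$ and gives $y\geq H_2(z_i)$.

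Finally suppose that $n_1\geq n_2+2$ in a maximal block. If $n_2\geq1$, a suitable convex combination with its image under the exchange of axes $1$ and $2$ has masses $n_1-1\geq2$ and $n_2+1\geq2$ on these axes. It is a relaxed block and, by concavity, maximal. Thus $z_1=z_2$. In this case, and also if $n_2=0$, we move one setting from $z_1e_1$ to $z_1e_2$. This keeps $q$ and $C$ fixed and lowers $\|r+v\|^2$ by $2\sigma u_1^2(n_1-n_2-1)>0$, which contradicts maximality.
\end{proof}

The next two lemmas deal with the rays which are not free.

\begin{Lemma}\label{lem:singles}
If $n_1=n_2=1$ in a maximal block, then $z_1=z_2$.
\end{Lemma}
\begin{proof}
Suppose that $z_1=\bar z-h$ and $z_2=\bar z+h$ with $h>0$. Put
\[
\Pi=\pi_1+\pi_2\leq1,\qquad X=2-y_1-y_2,\qquad X_0=2-z_0,\qquad W=\sum_{j=1}^2(1-\pi_j)(z_j-z_0).
\]
Since $1-\pi_1\geq\pi_2$ and $\pi_2\leq1/2$, we have $\bar z-z_0\leq W\leq2(\bar z-z_0)$. Equation \eqref{eq:two} becomes
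\[
X=\sigma\Pi\kappa,\qquad \kappa=(\bar z-1)\Bigl(\bar z\,\frac{\tanh h}{h}-1\Bigr),
\]
and $X>0$ because $u_1>u_2$. From \eqref{eq:one}, Lemma \ref{lem:H}(i) and \eqref{eq:p} we obtain
\[
(2-\Pi)z_0+0.4\,W\leq2-X\leq(2-\Pi)z_0+W-\tau\Pi z_0 .
\]
It follows that
\begin{equation}\label{eq:W}
0.4\,W\leq X_0-X,\qquad \Pi z_0\geq z_0-(X_0-X)+0.4\,W,\qquad \tau\Pi z_0\leq0.6\,W .
\end{equation}
Thus $\bar z<2.62$ and $\sigma\Pi z_0\geq z_0-1.5(X_0-X)$. The latter gives $\sigma\Pi\geq1-(X_0-X)\geq X/X_0$, that is, $\kappa\leq X_0<0.407$.

On the other hand $h\leq\bar z-z_0$, so the second factor of $\kappa$ is at least $\bar z\bigl(1-(\bar z-z_0)^2/3\bigr)-1$. This is a concave function of $\bar z\geq z_0$ which exceeds $0.638$ at $1.64$ and at $2.62$. Since $0.64\cdot0.638>0.407$, we conclude that $\bar z<1.64$. By \eqref{eq:W} we have $\Pi z_0\geq2(z_0-1)$, and so
\[
z_1<1.64,\qquad z_2<1.69,\qquad \tau<0.05,\qquad C\leq\frac{u_0}{z_0-1}<0.546,\qquad C-\lambda_j<0.37 .
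\]

Now move the first setting to the origin and the second to $2e_2$, so that the steps are $h_1=-z_1$ and $h_2=2-z_2<0.407$. The right-hand side of \eqref{eq:E2} is $T_1+T_2+T_{12}$, where $T_j$ belongs to the move of setting $j$ alone and $T_{12}$ is the mixed term of $Q$. By \eqref{eq:shift} and \eqref{eq:one},
\[
T_j\geq-(C-\lambda_j)\,e^{-z_j-h_j}\bigl(2z_j(e^{h_j}-1-h_j)-h_j^2\bigr).
\]
Hence $T_1\geq-0.37\,z_1(z_1-2+2\lambda_1)\geq-0.017$. With $2(e^{h_2}-1-h_2)\leq1.16\,h_2^2$ we get $T_2\geq-0.009$. Finally
\begin{align*}
T_{12}&=(1-\lambda_1)(4e^{-2}-\lambda_2z_2^2)+\lambda_1z_1^2(\lambda_2-e^{-2})-2\tau u_1(u_2-2e^{-2})\\
&\geq0.011+0.025-0.002 .
\end{align*}
The sum is positive, which contradicts maximality.
\end{proof}

\begin{Lemma}\label{lem:positive}
All non-zero settings of a maximal block have $\Delta>0$, except possibly if $m=2$ and the block consists of non-zero settings on two different axes.
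\end{Lemma}
\begin{proof}
If $n_i\geq2$, the claim follows from $H_2>1$. By \eqref{eq:one} it also holds whenever $\pi\leq1/3$. This covers blocks which contain the origin and, by Lemma \ref{lem:singles}, blocks with $m\geq3$ and all $n_i\leq1$. By Lemma \ref{lem:relax} it remains to exclude the case $n_1=1$, $n_2=2$, $\Delta_1\leq0$.

In this case \eqref{eq:stat} gives $\|c\|^2-1=\delta^2$ for some $\delta\geq s_1>0.59$. By Lemmas \ref{lem:relax} and \ref{lem:H}(ii), $\delta^2=s_2^2-2s_2\Delta_2\leq(s_2-0.9)^2$. As $s_2>0.59$, this forces
\[
s_2\geq\delta+0.9 .
\]

We next show that $v_2>v_1$. If $H(z_2)\geq2$, then \eqref{eq:one} and $1-\pi_1\geq2\pi_2$ give $y_1+y_2\geq2\pi_2z_0+2(1-\pi_2)>2$. Otherwise $s_2<1.56$, so $\delta<0.66$ and $\delta^2<s_1s_2$. In both cases \eqref{eq:two} yields $v_2>v_1$.

By \eqref{eq:p} it follows that $p_2/v_2\leq p_1/v_1$. Since $2p_j=s_j+\delta^2/s_j$, this means
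\[
\phi(s_2)\leq2\phi(s_1),\qquad\text{where}\quad\phi(s)=\frac{(s^2+\delta^2)\,e^s}{s(1+s)} .
\]
We derive the opposite inequality. As a function of $\delta$ the ratio $\phi(s_1)/\phi(\delta)$ equals $1$ at $\delta=s_1$, and its derivative has the sign of $\delta^2(1+\delta-\delta^2)-s_1^2(1+\delta+\delta^2)$. This is negative, because $s_1^2>1/3$ and
\[
1+\delta+\delta^2-3\delta^2(1+\delta-\delta^2)=(\delta-1)^2(3\delta^2+3\delta+1)\geq0 .
\]
So $\phi(s_1)\leq\phi(\delta)$. Further, $\phi$ increases on $[\delta,\infty)$, so $\phi(s_2)\geq\phi(\delta+0.9)$. Finally, $\phi(\delta+0.9)-2\phi(\delta)$ has the sign of
\[
e^{0.9}(1+\delta)(2\delta^2+1.8\,\delta+0.81)-4\delta(\delta+0.9)(\delta+1.9).
\]
This is at least $0.91\,\delta^3-1.86\,\delta^2-0.43\,\delta+1.99$, whose minimum on $[0,\infty)$ is attained near $1.47$ and exceeds $0.2$. Hence $\phi(s_2)>2\phi(s_1)$.
\end{proof}

\begin{Lemma}\label{lem:unique}
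Maximal blocks are balanced and have property (iii) of Theorem \ref{thm:main}. Two maximal blocks of the same type differ only by a permutation of the axes.
\end{Lemma}
\begin{proof}
We show that maximal blocks $\xi$ and $\xi'$ with the same numbers $n_0,\ldots,n_k$ are equal. Together with Lemma \ref{lem:relax} this gives the last statement and, applied to permuted copies of one block, the balance.

Let the smallest positive distance $z_{\min}$ of the two blocks occur in $\xi$. Suppose first that the corresponding setting has $\Delta>0$. Then $\|c\|^2-1<(z_{\min}-1)^2$. For an axis used by $\xi$, the zeros of the quadratic in \eqref{eq:deriv} are $s_i$ and $(\|c\|^2-1)/s_i<z_{\min}-1$. So $z_ie_i$ is the unique maximum of $g$ on $[z_{\min},\infty)e_i$, and \eqref{eq:E1} implies $\xi'=\xi$.

By Lemmas \ref{lem:singles} and \ref{lem:positive} it remains to consider $m=2$ and the pairs $\xi_\omega=\delta_{\omega e_1}+\delta_{\omega e_2}$. Suppose that $\xi=\xi_z$ and $\xi_{z+h}$ are both maximal, where $h>0$. By \eqref{eq:E1} and \eqref{eq:shift} we have $y(1+h/3)\leq1$. As $y\geq z_0/2$, this gives $h<1$ and $y<1$. Now \eqref{eq:one} shows that $(1-\pi)/\pi<1/(H(z)-1)$, and $1/\pi=2+be^z$ yields $be^z<0.69$. From \eqref{eq:p} and \eqref{eq:one} we get $\tau\pi z\leq(1-\pi)(z-H(z))$. Therefore, by the last inequality of Lemma \ref{lem:H}(i),
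\[
\tau\leq\frac{z-H(z)}{z\,(H(z)-1)}\leq\frac14 .
\]
Let $c_\omega$ and $\pi_\omega=1/(2+be^\omega)$ belong to $\xi_\omega$. Put $\bar e=(e_1+e_2)/2$ and $\tilde c_\omega=c_\omega-(\omega-1)\bar e$. By \eqref{eq:deriv} the derivative of $\psi(\xi_\omega)$ is $2e^{-\omega}(1-F(\omega))$, where
\[
F(\omega)=\|c_\omega-(\omega-1)e_1\|^2=\|\tilde c_\omega\|^2+\tfrac12\sigma(\omega-1)^2,\qquad F(z)=1 .
\]
The derivative of $\tilde c_\omega$ is $2\pi_\omega\tilde c_\omega-\bar e$. For $z\leq\omega\leq z+1$ it follows that
\begin{align*}
F'(\omega)&=4\pi_\omega\|\tilde c_\omega\|^2-2\langle\tilde c_\omega,\bar e\rangle+\sigma(\omega-1)\geq\sigma(\omega-1)-\frac{1+\tau}{8\pi_\omega}\\
&\geq\tfrac34\,(0.59+\omega-z)-\tfrac5{32}\bigl(2+0.69\,e^{\omega-z}\bigr)>0 .
\end{align*}
So $\psi(\xi_\omega)$ decreases strictly on $[z,z+1]$, a contradiction.

We turn to property (iii). Let $n_2>n_1\geq1$. By Lemma \ref{lem:positive} and \eqref{eq:two}, $z_2-z_1$ has the sign of $v_2-v_1$. Since $z_2\leq z_1$ would imply $v_2>v_1$, we have $z_2>z_1$.

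Suppose that the largest distance is $z\geq5$. Then $(1-\pi)H(z)\leq2$ and $H(z)>(z+1)/2$ give $\pi/(1-\pi)>(z-3)/4$. In particular the block does not contain the origin. Either the setting is replicated, or a second axis carries a setting at the same distance. In the latter case \eqref{eq:stat} and the triangle inequality give $2\sigma(z-1)^2\leq4$, so $\tau\geq7/8$. In both cases $p_i\geq\frac{15}8\pi z$. With \eqref{eq:one} we obtain $\frac78\pi z\leq(1-\pi)(z-H(z))$, hence $\pi/(1-\pi)\leq\frac47(1-1/z)$. This is less than $(z-3)/4$ for $z\geq5$, a contradiction.
\end{proof}

\begin{Lemma}\label{lem:types}
The types of two maximal blocks differ by at most one.
\end{Lemma}
\begin{proof}
Suppose that $\xi$ and $\xi'$ are maximal and $\nu=n_0'-n_0\geq2$. Let $j=m-n_0$ and $j'=j-\nu$ be the numbers of their non-zero settings, and let $\varepsilon=\|c-c'\|$.

\emph{Step 1: no multiple of $k$ lies strictly between $j'$ and $j$.} Otherwise a convex combination, with positive weights, of all permuted copies of $\xi$ and $\xi'$ has the same integer mass on each ray and mass at least $1$ at the origin. It is a relaxed block, and by concavity it is maximal. By Lemma \ref{lem:relax} all non-zero settings of $\xi$ and $\xi'$ then have the same distance $z$. Averaging \eqref{eq:E1}, with the combination as base point, shows that $\varepsilon=0$. But
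\[
\sum_ip_i=\frac{(\sigma+k\tau)\,ju+k\ell}{b+m-j(1-\lambda)}
\]
is strictly increasing in $j$, a contradiction.

Thus $k\geq2$ and $lk\leq j'<j\leq(l+1)k$ for an integer $l\geq0$. After a permutation there is a set $K$ of $\nu$ axes, each of which carries $l+1$ settings of $\xi$ at distance $z$ and $l$ settings of $\xi'$ at distance $z'$. On the other axes the numbers of settings agree. Let $V=(l+1)u$ and $V'=lu'$ be the values of $v_i$ and $v_i'$ for $i\in K$, where $V'=0$ if $l=0$.

\emph{Step 2: we have}
\begin{equation}\label{eq:round}
CC'\varepsilon^2\leq\nu\sigma\min\bigl(u^2,(V-V')^2\bigr).
\end{equation}
The function $G=(b+t)(q-\psi^*)-\|r+v\|^2=C(\psi-\psi^*)$ is quadratic in the measure, with quadratic part $Q$. It vanishes at $\xi$ and $\xi'$. Inserting $q(\xi)-\psi^*=C\|c\|^2$ and the same relation for $\xi'$ gives $Q(\xi-\xi')=-CC'\varepsilon^2$. For $\bar\xi=\xi'+(\xi-\xi')/\nu$ we therefore have
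\[
G(\bar\xi)=\frac{\nu-1}{\nu^2}\,CC'\varepsilon^2 .
\]
We round $\bar\xi$ in two ways. Either let $\eta_i=\delta_{ze_i}$ for all $i\in K$, or let $\eta_i=(l+1)\delta_{ze_i}-l\delta_{z'e_i}$ for all $i\in K$. Let $\bar\eta$ be the mean of the $\eta_i$. In both cases $\bar\xi+\eta_i-\bar\eta$ is a positive measure with integer masses on the rays and mass $n_0'-1\geq1$ at the origin. So $G\leq0$ at this measure by Lemma \ref{lem:relax}. Moreover $t(\eta_i-\bar\eta)=0$, so $Q(\eta_i-\bar\eta)=-\sigma B^2(\nu-1)/\nu$ with $B=u$ or $B=V-V'$, respectively. Averaging over $i\in K$ cancels the linear terms and gives $G(\bar\xi)\leq\sigma B^2(\nu-1)/\nu$. This is \eqref{eq:round}.

\emph{Step 3: we have $C<C'$.} Note that $C'\geq\nu\geq2$. Suppose that $C\geq C'$. Then \eqref{eq:round} gives $C'\varepsilon\leq u_0\sqrt\nu$ and $\varepsilon<0.23$. On an axis used by both blocks, the vectors $s_ie_i-c$ and $s_i'e_i-c'$ have norm $1$, so their difference is orthogonal to their sum. This yields $|z_i-z_i'|(\Delta_i+\Delta_i')\leq2\varepsilon$. By Lemma \ref{lem:one} we get $|z_i-z_i'|\leq\varepsilon/0.43$, and hence $\lambda_i-\lambda_i'\leq3.1\,\varepsilon\lambda_i'$. Therefore
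\[
C-C'=\sum_{i\geq1}n_i'(\lambda_i-\lambda_i')-\nu(1-e^{-z})\leq3.1\,u_0\sqrt\nu-0.79\,\nu<0,
\]
a contradiction.

\emph{Step 4: the final contradiction.} By \eqref{eq:adm2},
\[
CC'\varepsilon^2\geq\nu\sigma\Bigl((V+\rho)\sqrt{C'/C}-(V'+\rho)\sqrt{C/C'}\Bigr)^2 .
\]
If $V\geq V'$, the right-hand side exceeds $\nu\sigma(V-V')^2$ by Step 3, contrary to \eqref{eq:round}. So $R=V'/V>1$, which requires $l\geq1$ and $h=z-z'>0$.

Again by \eqref{eq:adm2} we have $\|c\|\,\|c'\|\geq\nu\sigma VV'/(CC')$. Lemma \ref{lem:one} gives $\|c'\|<1$, hence $\|c\|<1+\varepsilon$. Now \eqref{eq:round} yields $\varepsilon^2\leq(1+\varepsilon)(R-1)^2/R$. Since $(R-1)^2/R$ increases for $R\geq1$, it follows that
\[
1+\varepsilon\leq R=\frac{l}{l+1}\cdot\frac{e^h}{1+h/z'} .
\]
For $i\in K$, \eqref{eq:stat} gives
\[
1+\varepsilon\geq\|se_i-c'\|\geq\langle se_i-c',s'e_i-c'\rangle=1+\Delta'h .
\]
From \eqref{eq:round}, $C'\geq\nu$ and $C\geq2(l+1)e^{-z}$ we get $\varepsilon^2\leq z^2e^{-z}/(2(l+1))\leq2e^{-2}/(l+1)$. With $\Delta'\geq0.43$ this shows that $h^2<1.5/(l+1)<1$. Finally $\Delta'+1/z'\geq z'/4+1/z'\geq1$, so the last two displays imply
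\[
(1+h)(1+1/l)\leq e^h\leq(1+h)(1+h^2/2).
\]
Thus $h^2\geq2/l$, which contradicts $h^2<1.5/(l+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On the compactified orthant the information matrices form a compact convex set, on which both criteria are upper semicontinuous and not identically zero. So an optimal design $\zeta$ exists, and by concavity we may choose it invariant under permutations of the axes. Let $M$ be its information matrix and $A$ the gradient \eqref{eq:grad}. We use the form with matrix $A/A_{11}$. It is positive definite on $\R^k$, because $A_{xx}=S^{-1}$. By Theorem \ref{thm:equiv} all optimal designs are supported on maximal blocks.

We check that the form is admissible. By symmetry $\bar x$ is a multiple of $\one$, and $\one$ is an eigenvector of $S$. The multiple is non-negative, because $I(\xi)_{x0}=b\,v(\xi)/C$. Hence $\ell=b\,(S^{-1}\bar x)_i/A_{11}\geq0$. This settles the case $k=1$.

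Let $k\geq2$. By Lemma \ref{lem:axes} all settings of $\zeta$ lie on the axes. So the off-diagonal entries of $M_{xx}$ are averages of $-v_iv_j/C\leq0$. Thus there are $\mu>0$ and $0\leq\mu_1\leq\mu_2$ with
\[
M_{xx}=\mu\,\mathrm{Id}_k-\mu_1\one\one^T,\qquad S=\mu\,\mathrm{Id}_k-\mu_2\one\one^T .
\]
It follows that $S^{-1}=A_{11}(\sigma\,\mathrm{Id}_k+\tau\one\one^T)$ with $\tau=1-\sigma\in[0,1)$ and $A_{11}\sigma=1/\mu$. This proves \eqref{eq:adm1}. For $D$-optimality we have
\[
M^{-1}\geq\Diag(0,M_{xx}^{-1})\geq\Diag(0,\mathrm{Id}_k/\mu)
\]
in the Loewner order, which is \eqref{eq:adm2} with $\rho=0$. For $D_s$-optimality $\|\alpha r+x\|=\|x+\alpha b\bar x\|$, so \eqref{eq:adm2} holds with $\rho\one=b\bar x$.

By Lemmas \ref{lem:unique} and \ref{lem:types} the maximal blocks are the permutations of one balanced block or of two balanced blocks of consecutive types, and they satisfy (iii). This proves (ii) and (iii). As $\zeta$ is invariant under permutations, it has the form stated in (i). If only one type is maximal, the second block may be any balanced block of a neighbouring type with property (iii), and it receives weight zero.
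\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:incomplete}]
For $\alpha\geq0$ let $A_\alpha=\mathrm{Id}_k+\alpha\one\one^T$. As $b=0$, the form with matrix $\Diag(0,A_\alpha)/(1+\alpha)$ is admissible. Its maximal blocks are balanced by Lemma \ref{lem:unique}. Since $m\leq k$, a balanced block of type $n$ has $j=m-n$ settings at one distance $z$ on different axes. With $\lambda=e^{-z}$ it satisfies
\begin{equation}\label{eq:inc}
\tr\bigl(A_\alpha I(\xi)_{xx}\bigr)=j\lambda z^2\cdot\frac{n(1+\alpha)+(j-1)\lambda}{n+j\lambda}.
\end{equation}
For $n=0$ the maximum over $z$ is $\Psi=4(m-1)e^{-2}$, attained at $z=2$, for every $\alpha$. For $1\leq n\leq m-1$ the maximum is continuous, increasing and unbounded in $\alpha$, and it is less than $\Psi$ at $\alpha=0$.

Let $\alpha^*$ be the smallest value at which one of these maxima reaches $\Psi$. For $\alpha=\alpha^*$ there are maximal blocks of type $0$ and of some type $n\geq1$. By Lemma \ref{lem:types} we have $n=1$, and by Lemma \ref{lem:unique} the corresponding distance $z^*$ is unique. For $n=1$ the value \eqref{eq:inc} is at most $\Psi$ if and only if $\alpha\leq\gamma(z)$, with equality in the same cases. Hence $z^*$ is the unique minimizer of $\gamma$ and $\alpha^*=\gamma^*$. From $z^2e^{-z}\leq4e^{-2}$ we get $\gamma^*\geq e^{-z^*}$, so $0<w^*<1$ because $m\leq k$.

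Let $S$ belong to the design in the theorem and let $\lambda=e^{-z^*}$. Both blocks are maximal, so $\tr(A_{\gamma^*}S)=\Psi$. The block $\xi_0$ contributes nothing to $\one^TS\one$. The eigenvalue of $A_{\gamma^*}S$ for the eigenvector $\one$ is therefore
\[
(1+k\gamma^*)\cdot\frac{w^*}{k}\cdot\frac{(m-1)\lambda(z^*)^2}{1+(m-1)\lambda}=\frac{\Psi}{k},
\]
by \eqref{eq:inc} and the definition of $w^*$. By symmetry the other $k-1$ eigenvalues coincide, so they equal $\Psi/k$ as well. Thus $S^{-1}=kA_{\gamma^*}/\Psi$, and $\tr\bigl(S^{-1}I(\xi)_{xx}\bigr)\leq k$ for all blocks $\xi$. The design is $D_s$-optimal by Theorem \ref{thm:equiv}, and $\det S=(\Psi/k)^k/(1+k\gamma^*)$.
\end{proof}

\end{document}
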